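# A COMPARISON PRINCIPLE SIMPLIFIES THE FIRST-PASSAGE LAW FOR ROUTED GROKKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that groks fits its training set early and predicts held-out data only much later. For a fixed-route model with weight decay and initialization scale $\alpha$, Anonymous (2027) proved that generalization takes time $\log(\alpha^{-2})/(2r)+O(1)$, where $r$ is the growth rate of the slowest component that must be learned. That proof treats escape, settling and overshoot by separate methods. We give a shorter proof of the full theorem in which one comparison principle handles all three. In terms of its accumulated residual, each component is an order-preserving system in two variables, whatever the number of its paths and the signs of their gains. Comparing this system with straight lines and one explicit curve gives every estimate the theorem needs.

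## 1 INTRODUCTION

Grokking separates the time at which a model fits its data from the time at which it generalizes (Power et al., 2022). One explanation is a competition under weight decay between a memorizing circuit that is learned quickly and a reusable circuit that is learned slowly (Varma et al., 2023). To analyze the ComRoute training objective, Anonymous (2027) models this competition by a gradient flow and determines its generalization time up to a bounded error. That result, their Theorem 1, underlies their comparisons between routes.

The theorem rests on three facts about each reusable component. It stays small until its predicted time, it is near its equilibrium a bounded time later, and it never appreciably overshoots that equilibrium. The last fact matters because an overshoot could carry the held-out error across the threshold early. The original proof, which is the only earlier one we know, establishes these facts separately:

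- Its Lemma 6 finds an exit time using an invariant region and a convolution estimate for the memory.
- Its Lemma 7 restarts at that time, constructs an entropy function, and proves a dissipation inequality uniformly over the exit states.
- Its Lemma 8 uses a second invariant region for overshoot and a running-maximum argument for components that do not grow.

We replace these three arguments with a single comparison. A component's output is an increasing function of its accumulated residual, and its memory is proportional to the difference between that quantity and its exponential moving average. Such a system preserves order, so it can be bounded by writing down test curves and checking inequalities. Each of our curves is valid for all $t\ge0$, so the proof has no stopping times and no phases to join.

In §2 we state the model and the theorem, with the original hypotheses and conclusions. In §3 we credit the ideas used. Appendices A–D contain the complete proof, which assumes only calculus and the basic existence, uniqueness and continuity theory of ordinary differential equations.

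## 2 FIRST-PASSAGE ANALYSIS BY COMPARISON

The definitions and the theorem in this section are due to Anonymous (2027). Assumptions 1–3 are that paper's Assumptions D–F in lighter notation.

### 2.1 Model, flow, and passage times

**Definition 1** (Routed model). There are $N$ training examples, a target $y$, and a held-out distribution. Write $\langle\cdot,\cdot\rangle_N$ for the averaged training inner product and $\langle\cdot,\cdot\rangle_*$ for the held-out one, with $\|y\|_*>0$. A choice of route, called an *arm*, determines finitely many fixed functions $D_a$, its routed features. The prediction is

$$
\widehat y=\sum_a u_av_aD_a+m .
$$

The private memory $m$ equals $\sqrt{\kappa N}\,h_i$ on training example $i$, where $\kappa>0$, and equals zero on held-out data. The trainable parameters are the scalars $u_a,v_a,h_i$. Each index $a$ is called a *path*.

**Assumption 1** (Flow and initialization). *For some $\lambda>0$, the parameters follow the gradient flow of*

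$$
\mathcal J=\tfrac12\|y-\widehat y\|_N^2+\tfrac\lambda2\Big[\sum_a(u_a^2+v_a^2)+\sum_ih_i^2\Big]
$$

*from $u_a(0)=v_a(0)=\alpha\sqrt{c_a}$ and $h_i(0)=0$, with $c_a>0$. All other data are fixed as $\alpha\downarrow0$.*

**Definition 2** (Passage times). Let $\mathcal E(t)=\|y-\widehat y(t)\|_*^2/\|y\|_*^2$. The generalization time and the fitting time are

$$
T(\delta)=\inf\{t\ge0:\mathcal E(t)\le\delta\},\qquad
T^{\rm tr}_\eta=\inf\{t\ge0:\|y-\widehat y(t)\|_N^2\le\eta\}.
$$

### 2.2 Sectors, rates, and learning stages

**Assumption 2** (Sectors). *Discard the features that vanish on both training and held-out data. The remaining paths are partitioned into sectors $I_j$. There are gains $g_a\in\mathbb R$ and scales $\rho_j\ge0$ such that, for $a\in I_j$,*

$$
D_a=g_a\Phi_j\ \text{ on training data},\qquad D_a=\rho_jg_a\Phi_j^*\ \text{ on held-out data}.
$$

*The $\Phi_j$ are orthonormal for $\langle\cdot,\cdot\rangle_N$, and the $\Phi_j^*$ with $\rho_j>0$ are orthonormal for $\langle\cdot,\cdot\rangle_*$. Signs are chosen so that $\theta_j:=\langle y,\Phi_j\rangle_N\ge0$, and $\langle y,\Phi_j^*\rangle_*=\rho_j\theta_j$ whenever $\rho_j>0$. The set $J^+=\{j:\rho_j>0,\ \theta_j>0\}$ is nonempty, and $g_{j*}:=\max_{a\in I_j}g_a>0$ for every $j\in J^+$.*

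**Outputs and rates.** Put $\Delta=\kappa+\lambda$ and $f=\lambda/\Delta$. The output and the rate of sector $j$ are

$$
U_j=\sum_{a\in I_j}g_au_av_a,\qquad r_j=f\theta_jg_{j*}-\lambda .
$$

Let $y_\perp^*$ be the part of the held-out target orthogonal to all $\Phi_j^*$ with $\rho_j>0$. For a vector $d$ of sector errors, define

$$
\mathcal R(d)=\frac{\|y_\perp^*\|_*^2+\sum_{j:\rho_j>0}\rho_j^2d_j^2}{\|y\|_*^2}.
$$

**Stages.** Let $s_1>\dots>s_H>0$ be the distinct positive rates on $J^+$. Sector $j$ is *learned at stage $n\ge1$* if $j\in J^+$ and $r_j\ge s_n$. No sector is learned at stage $0$. Set

$$
d_j^{[n]}=\begin{cases}\Delta/g_{j*}&\text{if $j$ is learned at stage $n$},\\ \theta_j&\text{otherwise.}\end{cases}
$$

On $J^+$, the condition $r_j>0$ is equivalent to $\Delta/g_{j*}<\theta_j$. Hence $\mathcal R(d^{[n]})$ is exactly the stage risk in Eq. (30) of Anonymous (2027).

**Assumption 3** (Margin). *For some $n\in\{1,\dots,H\}$,*

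$$
\mathcal R(d^{[n]})<\delta<\mathcal R(d^{[n-1]}).
$$

*The critical rate is $r_\delta:=s_n$.*

### 2.3 The first-passage law and its barriers

**Theorem 1** (First-passage law; Anonymous, 2027). *Under Assumptions 1–3, as $\alpha\downarrow0$,*

$$
T(\delta)=\frac{\log(\alpha^{-2})}{2r_\delta}+O(1).\tag{1}
$$

*If two arms satisfy the assumptions and one has a strictly larger critical rate, then that arm has a strictly smaller $T(\delta)$ once $\alpha$ is small enough. Moreover, every fixed $\eta>f^2\|y\|_N^2$ admits a finite time $t_\eta$, not depending on $\alpha$, such that for all small enough $\alpha$,*

$$
T_\eta^{\rm tr}\le t_\eta<T(\delta).\tag{2}
$$

Theorem 1 allows gains of either sign, ties among gains or rates, and sectors with zero target or nonpositive rate. Our proof covers all of these cases by comparing a sector's smoothed accumulated residual with the curves in Table 1, which we call *barriers*.

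| Barrier | Consequence for the sector output |
|---|---|
| Line of small negative slope | Is at least $-O(\alpha^2)$ |
| Line of small positive slope, if $\theta_j=0$ | Is at most $O(\alpha^2)$ |
| Line of slope $f\theta_j$ | Is at most $O(\alpha^2e^{2r_jt})$ |
| Line of slope $\lambda/g_{j*}$ | Overshoots $\theta_j-\Delta/g_{j*}$ by at most $o(1)$ |
| Curve whose slope falls logistically from $f\theta_j$ to $\lambda/g_{j*}$ | Is near $\theta_j-\Delta/g_{j*}$ from time $\log(\alpha^{-2})/(2r_j)+O(1)$ onward |

Table 1: **Every sector estimate comes from the same comparison.** The slope $f\theta_j$ is the residual left by memory alone, and $\lambda/g_{j*}$ is the residual once the sector is learned. The last three rows concern $j\in J^+$, and the last two require $r_j>0$.

## 3 RELATED WORK

**Grokking times.** Delayed generalization has been analyzed in linear estimators and ridge regression (Levi et al., 2023; Xu et al., 2026). The closest work is Anonymous (2027). Besides the model and theorem, we take from it the projection onto sectors and the plan of bracketing the held-out error between consecutive stage risks. Both steps are proved again below. Our contribution is the analysis within a sector, which is the main work of the original proof.

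**Two-factor dynamics from small initialization.** Logistic learning curves for individual modes appear in Saxe et al. (2014), and the preservation of balance between factors is studied by Du et al. (2018). Writing the factors as exponentials of an integrated residual is a standard device (Gunasekar et al., 2017; Woodworth et al., 2020). Berthier (2023), Pesme & Flammarion (2023), and Berthier & Pillaud-Vivien (2026) describe limiting trajectories on the time scale $\log(1/\alpha)$, which locates transitions to leading order. Berthier (2023) also exploits monotonicity, obtained by assuming that distinct features are nonpositively correlated. Theorem 1 requires a bounded remainder and allows positively proportional features, so we use monotonicity in the accumulated residual instead.

**Comparison principles.** Comparison for cooperative differential equations goes back to Müller (1927) and Kamke (1932). Ordering functions through both $B$ and $B+\dot B/\lambda$ is a form of the exponential ordering of Smith & Thieme (1990). Lemma 3 is an instance of this classical theory, and we include its short proof. The steps specific to this problem are the change of variables and the choice of barriers.

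## 4 CONCLUSION

Each sector of the routed model reduces to an order-preserving system in two variables. Straight barriers control its growth and overshoot, and one concave barrier gives escape and settling together. These bounds yield the first-passage law under its original assumptions.

## AI USE STATEMENT

This paper and its proofs were written by an AI system. The arguments rely on no numerical computation and have not been checked by a proof assistant.

## A CONVENTIONS AND PLAN

Assumptions 1–3 are in force throughout. Constants may depend on the fixed data, but never on $\alpha$ or $t$. The phrase "for small $\alpha$" means for all $\alpha$ below a positive bound. That bound may also depend on a previously fixed tolerance $\varepsilon$, but not on $t$. We write $x_+=\max\{x,0\}$. When treating one sector, we drop the index $j$, write $g=g_{j*}$, and sum over that sector's paths.

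**Order of the proofs.** Appendix B reduces each sector to two variables. Appendix C proves the comparison principle and applies it to the barriers of Table 1. Appendix D deduces Theorem 1.

## B REDUCTION TO TWO VARIABLES

For each sector, define

$$
F(x,t)=\alpha^2e^{-2\lambda t}\sum_ag_ac_ae^{2g_ax}.
$$

Differentiating in $x$ replaces each coefficient $g_a$ by $2g_a^2$. Thus **$F$ is nondecreasing in $x$, whatever the signs of the gains.**

**Lemma 2** (Planar system). *The flow exists for all $t\ge0$, and $\mathcal E(t)=\mathcal R\big((\theta_j-U_j(t))_j\big)$. In each sector, $U(t)=F(S(t),t)$, where*

$$
\dot S=\theta-F(S,t)-\kappa(S-X),\qquad \dot X=\lambda(S-X),\qquad S(0)=X(0)=0.\tag{3}
$$

*Proof.* The objective $\mathcal J$ is smooth, coercive and nonincreasing along the flow, so the flow is global. On held-out data,

$$
y-\widehat y=y_\perp^*+\sum_{j:\rho_j>0}\rho_j(\theta_j-U_j)\Phi_j^*,
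$$

and orthogonality gives the formula for $\mathcal E$.

Fix a sector. Put $\mu=\langle m,\Phi\rangle_N$ and $E=\langle y-\widehat y,\Phi\rangle_N=\theta-U-\mu$. On training data the flow gives $\dot m=\kappa(y-\widehat y)-\lambda m$, and the equations of the sector are

$$
\dot u_a=g_aEv_a-\lambda u_a,\qquad \dot v_a=g_aEu_a-\lambda v_a,\qquad \dot\mu=\kappa E-\lambda\mu .
$$

Let $S(t)=\int_0^tE$. Given $E$, the first two equations are linear, with unique solution $u_a=v_a=\alpha\sqrt{c_a}\,e^{g_aS-\lambda t}$. Hence $U=F(S,t)$. Now set $X=S-\mu/\kappa$. Then $\mu=\kappa(S-X)$, $\dot S=\theta-U-\mu$ and $\dot X=\lambda\mu/\kappa$, which gives (3). ∎

## C COMPARISON AND BARRIERS

For a $C^2$ function $B$ on $[0,\infty)$, write

$$
\widetilde B=B+\dot B/\lambda,\qquad U_B(t)=F(\widetilde B(t),t).
$$

By (3), $\widetilde X=S$ and $U_X=U$, so $B$ serves as a trial version of $X$. Call $B$ an *upper barrier* if

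$$
B(0)\ge0,\qquad \widetilde B(0)\ge0,\qquad \ddot B\ge0,\qquad U_B\ge\theta-\dot B/f,\tag{4}
$$

where the last two inequalities hold for all $t\ge0$. Call it a *lower barrier* if all four inequalities hold in reverse.

**Lemma 3** (Comparison). *If $B$ is an upper barrier, then $U\le U_B$ for all $t\ge0$. If $B$ is a lower barrier, then $U\ge U_B$ for all $t\ge0$.*

*Proof.* Let $B$ be an upper barrier. By definition, $\dot B=\lambda(\widetilde B-B)$. Since $1+\kappa/\lambda=1/f$, condition (4) gives

$$
\frac{d\widetilde B}{dt}+\kappa(\widetilde B-B)=\frac{\ddot B}{\lambda}+\frac{\dot B}{f}\ge\theta-U_B .
$$

Subtracting from (3), the differences $P=S-\widetilde B$ and $Q=X-B$ satisfy

$$
\dot P\le-(U-U_B)-\kappa(P-Q),\qquad \dot Q=\lambda(P-Q).
$$

Monotonicity of $F$ gives $P_+(U-U_B)\ge0$, and therefore

$$
\frac{d}{dt}\left(\frac{P_+^2}{2\kappa}+\frac{Q_+^2}{2\lambda}\right)\le-(P_+-Q_+)(P-Q)\le0 .
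$$

The expression being differentiated is nonnegative and starts at zero, so it stays zero. Thus $S\le\widetilde B$, and so $U\le U_B$. For a lower barrier, apply the same argument to $-P$ and $-Q$. ∎

**Lemma 4** (Sector bounds). *There is a constant $C$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that the following hold for small $\alpha$.*

*(a) In every sector, $U(t)\ge-C\alpha^2$ for all $t\ge0$. If $\theta=0$, then also $U(t)\le C\alpha^2$.*

*(b) In every sector of $J^+$, $U(t)\le C\alpha^2e^{2rt}$ for all $t\ge0$.*

*In every sector of $J^+$ with $r>0$, writing $\bar U=\theta-\Delta/g=r/(fg)>0$:*

*(c) $U(t)\le\bar U+\varepsilon$ for all $t\ge0$.*

*(d) $U(t)\ge\bar U-\varepsilon$ for all $t\ge\log(\alpha^{-2})/(2r)+C_\varepsilon$.*

*Proof.* There are finitely many sectors, so it suffices to treat one. In each part we exhibit a barrier and apply Lemma 3.

**(a)** Fix $\nu>0$ with $\nu|g_a|\le\lambda$ for all $a$. For $B=\pm\nu t$ we have $2g_a\widetilde B-2\lambda t\le2$. Hence, for small $\alpha$,

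$$
|U_B|\le e^2\alpha^2\sum_a|g_a|c_a\le\nu/f .
$$

Since $\theta\ge0$, the line $-\nu t$ is a lower barrier. If $\theta=0$, the line $\nu t$ is an upper barrier.

**(b)** The paths of maximal gain contribute to $F$ the amount

$$
W(x,t)=A\alpha^2e^{2gx-2\lambda t},\qquad A=g\sum_{a:g_a=g}c_a>0 .
$$

The ratio $F/W=A^{-1}\sum_ag_ac_ae^{-2(g-g_a)x}$ depends on neither $\alpha$ nor $t$, and it tends to $1$ as $x\to\infty$. So each $\varepsilon>0$ has a constant $x_\varepsilon\ge0$ with

$$
e^{-\varepsilon}W(x,t)\le F(x,t)\le e^{\varepsilon}W(x,t)\qquad(x\ge x_\varepsilon).\tag{5}
$$

Take $B=f\theta t+x_1$, where $x_1$ is this constant for $\varepsilon=1$. Then $\widetilde B\ge x_1$, so

$$
\theta-\dot B/f=0\le U_B\le e\,W(\widetilde B,t)\le C\alpha^2e^{2rt}.
$$

Thus $B$ is an upper barrier, and (b) follows.

**(c)** Let $L=\log\big(\bar U/(A\alpha^2)\big)$, which differs from $\log(\alpha^{-2})$ by a constant. In this part and the next, we choose a function $b$ and set

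$$
B=\frac{2\lambda t+L-2+b}{2g}.
$$

With $\widetilde b=b+\dot b/\lambda$, substitution gives

$$
\widetilde B=\frac{2\lambda t+L+\widetilde b}{2g},\qquad
W(\widetilde B,t)=\bar Ue^{\widetilde b},\qquad
\theta-\frac{\dot B}{f}=\bar U\Big(1-\frac{\dot b}{2r}\Big).\tag{6}
$$

Take $b\equiv\varepsilon$. For small $\alpha$ we have $\widetilde B\ge B\ge x_\varepsilon$ at all times, so (5) and (6) give

$$
\theta-\dot B/f=\bar U\le U_B\le e^{2\varepsilon}\bar U .
$$

Thus $B$ is an upper barrier and $U\le e^{2\varepsilon}\bar U$. Since $\varepsilon$ is arbitrary, (c) follows.

**(d)** Take

$$
b=k\log p-\varepsilon,\qquad k=1+\frac{2r}{\lambda},\qquad p(t)=\frac1{1+e^{\,1+(L-2rt)/k}} .
$$

The function $p$ increases, and $\dot b=2r(1-p)$. So $B$ is increasing and concave, and (6) gives $\theta-\dot B/f=\bar Up$. Using $1-p\le-\log p$,

$$
\widetilde b=k\log p+(k-1)(1-p)-\varepsilon\le\log p-\varepsilon.\tag{7}
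$$

Since $k\log p(0)\le-k-L$, the equality in (7) gives $\widetilde b(0)\le-L$. Hence $B(0)\le\widetilde B(0)\le0$.

To see that $B$ is a lower barrier, it remains to check $U_B\le\bar Up$. At times when $\widetilde B\ge x_\varepsilon$, (5)–(7) give

$$
U_B\le e^\varepsilon\bar Ue^{\widetilde b}\le\bar Up .
$$

At all other times, monotonicity of $F$ and (5) give

$$
U_B\le F(x_\varepsilon,t)\le Ae^{\varepsilon+2gx_\varepsilon}\alpha^2\le\bar Up(0)\le\bar Up .
$$

The third inequality holds for small $\alpha$ because $p(0)$ is of order $\alpha^{2/k}$ and $k>1$. Therefore $U\ge U_B$ at all times.

Finally, $p$ is a fixed logistic function of $t-\log(\alpha^{-2})/(2r)$, so $k\log p\ge-\varepsilon$ once this difference is at least some constant $C_\varepsilon$. At such times $\widetilde b\ge b\ge-2\varepsilon$, and $\widetilde B\ge(L-2\varepsilon)/(2g)\ge x_\varepsilon$ for small $\alpha$. Then (5) and (6) give $U\ge U_B\ge e^{-3\varepsilon}\bar U$. Since $\varepsilon$ is arbitrary, (d) follows. ∎

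## D PROOF OF THEOREM 1

*Proof.* By Lemma 2, only sectors with $\rho_j>0$ affect $\mathcal E$, so we restrict $j$ to these. Each of them either lies in $J^+$ or has $\theta_j=0$. The function $\mathcal R$ is continuous and nondecreasing in each $|d_j|$. By Assumption 3, we can fix $\varepsilon>0$ with

$$
\mathcal R\big(d^{[n]}+\varepsilon\big)<\delta<\mathcal R\big((d^{[n-1]}-\varepsilon)_+\big),\tag{8}
$$

where the operations act coordinatewise. Put $t_*=\log(\alpha^{-2})/(2r_\delta)$. With the constants of Lemma 4, fix $K\ge\max\{C_\varepsilon,0\}$ such that $Ce^{-2r_\delta K}\le\varepsilon$. Take $\alpha$ small enough that Lemma 4 applies and $C\alpha^2\le\varepsilon$.

**Early times.** Let $0\le t\le t_*-K$. If $j$ is learned at stage $n-1$, then Lemma 4(c) gives $\theta_j-U_j\ge\Delta/g_{j*}-\varepsilon$. Otherwise $\theta_j=0$ or $r_j\le r_\delta$, and (a) or (b) gives

$$
U_j\le C\alpha^2e^{2r_\delta t}\le Ce^{-2r_\delta K}\le\varepsilon .
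$$

In both cases $|\theta_j-U_j|\ge(d_j^{[n-1]}-\varepsilon)_+$. By (8), $\mathcal E(t)>\delta$.

**Late times.** Let $t\ge t_*+K$. We claim that every sector satisfies

$$
-\varepsilon\le\theta_j-U_j\le d_j^{[n]}+\varepsilon .
$$

The left inequality follows from (a) if $\theta_j=0$. For $j\in J^+$, it follows from (b) if $r_j\le0$ and from (c) if $r_j>0$. The right inequality follows from (d) if $j$ is learned at stage $n$, since then $r_j\ge r_\delta$, and from (a) otherwise. By (8), $\mathcal E(t)<\delta$.

Together these show that $|T(\delta)-t_*|\le K$, which is (1). If two arms have critical rates $r_\delta>r_\delta'$, then the difference of their generalization times is

$$
T'(\delta)-T(\delta)=\Big(\frac1{2r'_\delta}-\frac1{2r_\delta}\Big)\log(\alpha^{-2})+O(1),
$$

which is positive for small $\alpha$.

**Training fit.** At $\alpha=0$, all factors remain zero and $\dot m=\kappa y-\Delta m$ on training data. The training residual is then $[f+(1-f)e^{-\Delta t}]\,y$. Since $\eta>f^2\|y\|_N^2$, its squared norm is strictly below $\eta$ at some finite time $t_\eta$. By continuous dependence on initial conditions, the same holds at time $t_\eta$ for small $\alpha>0$, so $T_\eta^{\rm tr}\le t_\eta$. By (1), $T(\delta)\to\infty$ as $\alpha\downarrow0$, and (2) follows. ∎

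## E LIMITATIONS

The scope of Theorem 1 is unchanged. It concerns fixed routes, exact sectors and thresholds strictly between stage risks, and it bounds the remainder without identifying it. We do not reprove the other results of Anonymous (2027), including the factorial instance, the single-block comparison, and the convergence to zero of sectors with nonpositive rate. None of these is needed for Theorem 1.
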